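# Characterising Lipschitz-Killing curvatures by unbiasedness, with an application to zero sets of random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Worsley (2007) estimate the Lipschitz-Killing curvatures (LKC's) of a Gaussian random field by using normalised residuals as coordinates on the search region. In the fine mesh limit the estimator is exactly unbiased. The same recipe applies to any geometric quantity, and we ask when it remains unbiased. For a smooth closed connected region we give the complete answer. Take any Borel, isotopy invariant function of the Riemannian metric whose plug-in estimator is unbiased for all smooth Gaussian fields at infinitely many sample sizes. Then it is a linear combination of a constant, LKC's and, on an orientable region of dimension 3 mod 4, Chern-Simons invariants. Conversely all of these, including the eta invariant, are estimated without bias once the degrees of freedom exceed twice the dimension. In contrast to Hadwiger's theorem, neither additivity nor continuity is assumed. As an application, if a topological statistic of the zero set of a Gaussian field always has a finite mean that depends only on the metric, then that mean has the same form.

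## 1 Introduction

Our question arises from the analysis of cortical thickness in Taylor and Worsley (2007). Thickness is measured on $n$ subjects at each point $s$ of a closed surface $S$, and is described by the linear model

$$Y_i(s)=x_i\beta(s)+Z_i(s)\sigma(s),\qquad i=1,\dots,n, \tag{1}$$

with $\nu$ residual degrees of freedom. The errors are independent copies of a smooth Gaussian field $Z$ with zero mean and unit variance. Test statistics are thresholded using the expected Euler characteristic of their excursion sets. This depends on the correlation of $Z$ only through the LKC's $\mathcal L_d$ of $S$ in the metric $\Lambda=\operatorname{Var}(\dot Z)$.

Following Worsley et al. (1999), Taylor and Worsley map $s$ to the unit vector $u(s)$ of normalised residuals and measure the LKC's of the image. On an infinitely fine mesh this amounts to replacing $\Lambda$ by $\widehat\Lambda=\dot u'\dot u$, and their Theorem 2 states that

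$$\mathbb E\,\mathcal L_d(\widehat\Lambda)=\mathcal L_d(\Lambda). \tag{2}$$

This is striking, because $\mathcal L_d$ is non-linear and $\widehat\Lambda$ is itself biased, with mean $\Lambda(\nu-1)/(\nu-2)$.

Nothing in the recipe is special to LKC's. One could equally measure the diameter of the image, its conformal type, or the eigenvalues of its Laplacian. So for which geometric quantities $F$ is $\mathbb EF(\widehat\Lambda)=F(\Lambda)$, whatever the field and for all large $\nu$?

The answer is simplest in low dimensions. On a closed connected surface the only such quantities are

$$F=c_0+c_2\cdot\text{area}. \tag{3}$$

On a closed connected oriented 3-manifold they are

$$F=c_0+c_1\cdot\text{total scalar curvature}+c_3\cdot\text{volume}+c\,\eta, \tag{4}$$

where $\eta$ is the eta invariant of Atiyah, Patodi and Singer (1975). The last term is not an LKC, and is not even the integral of a local curvature invariant.

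Section 2 defines the estimators and Section 3 states the results in all dimensions. Section 4 returns to the 2D and 3D cases. Section 5 gives applications to zero sets and to regions with boundary. The main proofs are in the Appendix.

## 2 Geometric invariants and their estimators

### 2.1 Fields and metrics

Except in Section 5.2, $S$ is a smooth compact connected manifold of dimension $D\ge1$ without boundary. Let $\mathcal M$ be the set of smooth Riemannian metrics on $S$, with the $C^\infty$ topology. A *field* is a zero mean, unit variance Gaussian field with $C^\infty$ paths and $\Lambda=\operatorname{Var}(\dot Z)\in\mathcal M$.

Call a smooth map $f:S\to\mathbb R^N$ *regular* if the matrix $(f,\dot f)$ has rank $D+1$ everywhere. Write $\Lambda[f]$ for the metric pulled back from the unit sphere by $f/\|f\|$. If $\xi\sim N(0,I_N)$ then $\xi'f/\|f\|$ is a field with metric $\Lambda[f]$, and we say it has *finite rank*. Every metric arises in this way: embed $S$ isometrically in some $\mathbb R^q$ (Nash 1956), then apply the isometric immersion $x\mapsto q^{-1/2}(\cos\sqrt q x_i,\sin\sqrt q x_i)_{i\le q}$ into the unit sphere.

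In an orthonormal basis of the residual space, the residuals from (1) are $\sigma(s)\mathbf Z(s)$, where $\mathbf Z=(Z_1,\dots,Z_\nu)'$ consists of independent copies of $Z$. The estimated metric is therefore $\widehat\Lambda_\nu=\Lambda[\mathbf Z]$. We always take $\nu>2D$, so that $\mathbf Z$ is almost surely regular (Appendix A.2).

An *invariant* is a Borel function $F:\mathcal M\to\mathbb R$ with $F(\tau^*g)=F(g)$ for every diffeomorphism $\tau$ isotopic to the identity. It is *unbiased at $\nu$* for a given field if

$$\mathbb E|F(\widehat\Lambda_\nu)|<\infty\quad\text{and}\quad \mathbb EF(\widehat\Lambda_\nu)=F(\Lambda).$$

### 2.2 Lipschitz-Killing curvatures

Regard the curvature $R$ of $g$ as a double form, with $R=g^2/2$ on the unit sphere. Then (Adler and Taylor 2007)

$$\mathcal L_{D-2j}(g)=\frac1{(2\pi)^j j!}\int_S\operatorname{tr}_g(R^j)\,d\mathrm{vol}_g,\qquad 0\le 2j\le D .$$

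The other LKC's vanish, and $\mathcal L_0$ is the Euler characteristic, which does not depend on $g$.

### 2.3 Chern-Simons invariants

Suppose $S$ is oriented and $D=2k-1$ with $k$ even. A *Pontryagin polynomial* $Q$ is a polynomial in $\operatorname{tr}X^2,\operatorname{tr}X^4,\dots$ that is homogeneous of degree $k$ in the matrix $X$. We identify it with its symmetric $k$-linear form. For connections $\nabla^0$ and $\nabla^1=\nabla^0+\alpha$ on a vector bundle over $S$, put

$$\mathrm{cs}_Q(\nabla^0,\nabla^1)=k\int_S\int_0^1Q(\alpha,\Omega_t,\dots,\Omega_t)\,dt, \tag{5}$$

where $\Omega_t$ is the curvature of $\nabla^0+t\alpha$ (Chern and Simons 1974). Two standard properties will be used. This quantity is additive along chains of connections. It vanishes if $\nabla^1$ is the pull-back of $\nabla^0$ by a bundle automorphism isotopic to the identity.

Fix $g_*\in\mathcal M$ and define the invariant $\mathcal C_Q(g)=\mathrm{cs}_Q(\nabla^{g_*},\nabla^g)$, using Levi-Civita connections. When $Q$ is Hirzebruch's $L$-polynomial, the index theorem of Atiyah et al. (1975), applied to $S\times[0,1]$, gives $\mathcal C_Q(g)=\pm(\eta(g)-\eta(g_*))$.

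## 3 Which invariants are unbiased?

### 3.1 Main results

**Theorem 1** *For every field and every $\nu>2D$, each $\mathcal L_d$ is unbiased. If $S$ is oriented and $D\equiv3\pmod 4$, so is each $\mathcal C_Q$, and in particular $\mathbb E\,\eta(\widehat\Lambda_\nu)=\eta(\Lambda)$.*

The first sentence is the known result (2). Our main result is the converse.

**Theorem 2** *Let $F$ be an invariant. Suppose there is an infinite set $\mathcal N$ of integers greater than $2D$ such that $F$ is unbiased at every $\nu\in\mathcal N$ for every field of finite rank. Then*

$$F=c_0+\sum_{\substack{1\le d\le D\\ d\equiv D\ (\mathrm{mod}\ 2)}}c_d\,\mathcal L_d+\mathcal C_Q \tag{6}$$

*for unique constants $c_d$ and a unique Pontryagin polynomial $Q$. The last term is present only if $S$ is orientable and $D\equiv3\pmod 4$.*

**Remark:** An orientation-reversing diffeomorphism changes $\mathcal C_Q$ into a constant minus $\mathcal C_Q$. If $F$ is unchanged by one such diffeomorphism, uniqueness gives $Q=0$, and only the constant and the LKC's remain. We do not know whether a single value of $\nu$ suffices in Theorem 2.

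### 3.2 Intuitive idea

For a field of finite rank, $\widehat\Lambda_\nu$ is a function of a Wishart matrix. Unbiasedness is then a mean value property, which forces $F$ to be analytic.

Next, the correlation between distant parts of $S$ can be changed without changing $\Lambda$. The bias of order $1/\nu$ would respond to such a change unless $F$ were local.

Finally we test $F$ on fields whose metric is close to that of a spherical cap. The leading Taylor term of $F$ has some degree $k$ and involves some number $m$ of derivatives. Averaging multiplies its components by ratios of gamma functions, which must cancel. This leaves only $m=2k-2$, giving an LKC, and $m=2k-1=D$, giving Chern-Simons invariants.

### 3.3 Earlier work

Unbiasedness of the volume term goes back to Kiebel et al. (1999). Taylor and Worsley (2007) defer the details of (2) for $d<D$, so we include a short proof. For the embedding $\mathbf Z/\sqrt\nu$, Krishnan, Taylor and Adler (2017) prove that LKC's are unbiased and that all $C^2$-continuous functionals of the metric are consistently estimated. Nicolaescu (2016) expresses the Euler form as a Gaussian average. We know of no earlier converse to (2).

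The known characterisations of LKC's start from additivity. Hadwiger (1957) treats continuous invariant valuations on convex bodies. Fu and Wannerer (2019) and Bernig, Faifman and Solanes (2021) treat valuations and curvature measures that are compatible with isometric immersions.

A second line of work starts from a local formula in the metric (Lovelock 1971; Gilkey 1973). There Chern-Simons terms are familiar exceptions (Anderson 1984). The recent preprint arXiv:2612.48221, on third-order tensors, contains an algebraic reduction resembling the second case of Appendix A.7.

Theorem 2 concerns one fixed manifold, and locality and smoothness are conclusions rather than hypotheses. Its proof borrows three classical ideas: harmonic functions on symmetric spaces (Furstenberg 1963), Wishart averages of irreducible representations (Constantine 1963), and the Baire category argument for analytic functionals (Bochnak and Siciak 1971).

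## 4 The 2D and 3D cases

For $D=2$, formula (6) is (3). For $D=3$ every Pontryagin polynomial is a multiple of $\operatorname{tr}X^2$, which gives (4).

Any other invariant is biased, in the sense that for all but finitely many $\nu$ there is a field for which its estimator has the wrong mean or none. This covers every non-zero eigenvalue of the Laplacian, since these scale as length to the power $-2$. On a surface it covers every non-constant scale-free measure of shape.

It also constrains P-values. Suppose the P-value of the maximum above $t$ on a closed surface is approximated by some invariant of $\Lambda$ whose plug-in estimate is unbiased for all fields and all large $\nu$. Then the approximation must be $c_0(t)+c_2(t)\mathcal L_2$, which is the form of the expected Euler characteristic.

## 5 Applications

### 5.1 Topology of zero sets

The mean Euler characteristic of the zero set of $(Z_1,\dots,Z_j)$ depends only on $\Lambda$. The next result shows that no other topological statistic with this property can carry information beyond (6).

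Let $\Psi$ be a Borel function on $C^\infty(S,\mathbb R^j)$. Call it *topological* if it is unchanged when its argument is multiplied by an invertible matrix, multiplied by a positive function, or composed with a diffeomorphism isotopic to the identity. Examples are the Betti numbers of the zero set, taken to be 0 when zero is a critical value.

**Corollary 1** *Let $\Psi$ be topological. Suppose that, for fields of finite rank, $\Psi(Z_1,\dots,Z_j)$ is integrable and its mean is a function $F(\Lambda)$ of the metric alone. Then $F$ has the form (6).*

*Proof.* The map $f\mapsto F(\Lambda[f])$ is Borel on the Polish space of regular maps, and $f\mapsto\Lambda[f]$ is continuous and onto $\mathcal M$. By Souslin's theorem $F$ is Borel, so it is an invariant.

We now use the Crofton argument of Krishnan et al. (2017). Let $\nu>\max(2D,j)$, and let $\Xi$ be an independent $j\times\nu$ standard Gaussian matrix. Given $\mathbf Z$, the components of $\Xi\mathbf Z/\|\mathbf Z\|$ are independent copies of a finite rank field with metric $\widehat\Lambda_\nu$. Hence $F(\widehat\Lambda_\nu)=\mathbb E(\Psi(\Xi\mathbf Z)\mid\mathbf Z)$. Given $\Xi$, on the other hand, $(\Xi\Xi')^{-1/2}\Xi\mathbf Z$ consists of $j$ independent copies of $Z$. So $\Psi(\Xi\mathbf Z)$ is integrable with mean $F(\Lambda)$. Thus $F$ is unbiased, and Theorem 2 applies. ∎

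### 5.2 Search regions with boundary

The search regions used in functional imaging have a boundary. For these we determine the interior contribution only, and do not classify the boundary terms.

**Corollary 2** *Let $S$ be compact and connected with smooth boundary, and let $F$ satisfy the hypothesis of Theorem 2. If $S$ is orientable and $D\equiv3\pmod4$, assume also that $F$ is unchanged by some orientation-reversing diffeomorphism. Then there are constants $c_d$ such that $F-\sum_dc_d\mathcal L_d$ takes the same value on any two metrics that agree near $\partial S$.*

The proof is at the end of Appendix A.8.

## A Appendix

We write $v\odot w=(v\otimes w+w\otimes v)/2$, and $F^{(k)}_g$ for the $k$-th derivative of $F$ at $g$.

### A.1 Two facts about Wishart matrices

**Lemma 1** *Let $L$ be a $d\times d$ upper triangular matrix with independent entries, $L_{ii}\sim\chi_{n-i+1}$ and $N(0,1)$ above the diagonal, so that $L'L$ is Wishart with $n$ degrees of freedom. Let $\pi$ be an irreducible rational representation of $GL(d)$ with highest weight $(a_1,\dots,a_d)$, and let $\ell$ be an $SO(d)$-invariant linear functional. For large $n$,*

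$$\mathbb E\,\ell(\pi(L)w)=\ell(w)\prod_{i=1}^d\mathbb E\chi_{n-i+1}^{a_i}.$$

*Proof.* The entries of $\pi(L)$ are polynomials divided by a power of $\det L$, so they are integrable for large $n$. The integrand depends on $L$ only through $L'L$, whose law is rotation invariant. Both sides are therefore $SO(d)$-invariant functionals of $w$. They agree at a highest weight vector, on which $L$ acts by $\prod L_{ii}^{a_i}$. The $SO(d)$-orbit of this vector spans the space, because every matrix of positive determinant is a rotation times an upper triangular matrix. ∎

Let $\nu V_\nu$ be $N\times N$ Wishart with identity covariance and $\nu$ degrees of freedom.

**Lemma 2** *There are constant coefficient differential operators $\mathcal B_1,\mathcal B_2,\dots$ with the following property. If $b$ is smooth near $I$ and $\mathbb E|b(V_{\nu_0})|<\infty$ for some $\nu_0\ge N$, then as $\nu\to\infty$ there is an asymptotic expansion*

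$$\mathbb E\,b(V_\nu)\sim b(I)+\sum_{j\ge1}\nu^{-j}\mathcal B_jb(I).$$

*Moreover $\mathcal B_1b=\sum_{i,j}b^{(2)}(e_i\odot e_j,e_i\odot e_j)$.*

*Proof.* The density of $V_\nu$ is

$$c_\nu\det V^{-(N+1)/2}\exp\{-\nu(\operatorname{tr}V-\log\det V-N)/2\},$$

where $c_\nu$ grows polynomially, by Stirling's formula. Outside any neighbourhood of $I$, the expression $\operatorname{tr}V-\log\det V-N$ is bounded below by a positive constant. Comparison with $\nu_0$ shows that this region contributes an exponentially small amount, both for $b$ and for any polynomial.

We may therefore replace $b$ by its Taylor expansion. Since $V_\nu-I$ is an average of $\nu$ independent centred matrices, its moments of order $i$ are polynomials in $1/\nu$ of size $O(\nu^{-i/2})$. The second moments give $\mathcal B_1$. ∎

### A.2 Proof of Theorem 1

Let $J=(\mathbf Z,\dot{\mathbf Z})$. At a point $s$, in coordinates with $\Lambda(s)=I$, this is a $\nu\times(D+1)$ standard Gaussian matrix. Let $\varsigma(s)$ be its smallest singular value. The diagonal entries of $(J'J)^{-1}$ are distributed as $\chi_{\nu-D}^{-2}$, so $\mathbb E\varsigma^{-D}<\infty$ when $\nu>2D$. Thus $\int_S\varsigma^{-D}<\infty$ almost surely. Since $\varsigma$ is Lipschitz it can have no zeros, so $\mathbf Z$ is regular.

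Regressing the derivative of $J$ on $J$ gives

$$dJ=J\omega+H,$$

where $\omega$ is a non-random matrix of 1-forms, and $H(s)$ is centred Gaussian, independent of $J(s)$, with i.i.d. rows. The first column of $H$ is zero, and the rest of row $i$ is a symmetric 2-tensor $H_i$.

**LKC's.** The integrals

$$\mathcal K_j(g)=\int_S\operatorname{tr}_g(R-g^2/2)^j\,d\mathrm{vol}_g$$

are related to the $\mathcal L_{D-2j}$ by an invertible triangular matrix, so it is enough to treat them. Write the triangular factor of $J'J$ as $\begin{pmatrix}r&a'\\0&L\end{pmatrix}$. Then $r\sim\chi_\nu$, $L_{ii}\sim\chi_{\nu-i}$ and $\widehat\Lambda_\nu=L'L/r^2$.

The second fundamental form of $\mathbf Z/r$ in the sphere is $r^{-1}$ times the projection of $(H_i)$ off the columns of $J$. By the Gauss equation, the integrand of $\mathcal K_j(\widehat\Lambda_\nu)$ at $s$ has the law of

$$r^{2j-D}\det L\ \operatorname{tr}_{L'L}\Big(\tfrac12\sum_{i=1}^{\nu-D-1}H_i^2\Big)^j,$$

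with $r$, $L$ and the $H_i$ independent. The Gauss equation for $s\mapsto Z(s)\in L^2$ gives $\mathbb EH_1^2/2=R-\Lambda^2/2$. Double forms of type $(p,p)$ commute, so by Wick's formula the $j$-th power above has mean $\mathbb E\chi_{\nu-D-1}^{2j}\,(R-\Lambda^2/2)^j$.

By orthogonal invariance, the positive definite matrix $\det L\cdot\wedge^{2j}(L'L)^{-1}$ has mean proportional to the identity. Its last diagonal entry is $\det L\prod_{i>D-2j}L_{ii}^{-2}$. Hence the integrand is integrable, and its mean is $\operatorname{tr}_\Lambda(R-\Lambda^2/2)^j$ times

$$\mathbb E\chi_\nu^{2j-D}\prod_{i\le D-2j}\mathbb E\chi_{\nu-i}\prod_{D-2j<i\le D}\mathbb E\chi_{\nu-i}^{-1}\cdot\mathbb E\chi_{\nu-D-1}^{2j}.$$

Since $\mathbb E\chi_n^a=2^{a/2}\Gamma((n+a)/2)/\Gamma(n/2)$, this product telescopes to 1.

**Chern-Simons invariants.** A regular map $f$ embeds the bundle $\mathbb R\oplus TS$ by $(a,v)\mapsto af+df(v)$. Orthogonal projection then induces a connection on this bundle. For $f=\mathbf Z$ it is $\widehat\omega=(J'J)^{-1}J'dJ$, and for $s\mapsto Z(s)\in L^2$ it is $\omega$.

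If $\|f\|=1$ and $g=\Lambda[f]$, the induced connection is

$$(a,v)\mapsto(da-g(v,\cdot),\ \nabla^gv+a\,\mathrm{id}).$$

It differs from $d\oplus\nabla^g$ by an off-diagonal form whose covariant exterior derivative is zero. So the curvatures $\Omega_t$ in (5) are block diagonal, and conjugation by $\operatorname{diag}(-1,I)$ shows that the integrand of (5) vanishes. Multiplying $f$ by a positive function changes the connection by an automorphism isotopic to the identity. Therefore

$$\mathcal C_Q(\widehat\Lambda_\nu)-\mathcal C_Q(\Lambda)=\mathrm{cs}_Q(\omega,\widehat\omega).$$

Let $\Pi$ be the projection onto the columns of $J$, and let $\Omega,\widehat\Omega$ be the curvatures of $\omega,\widehat\omega$. Then

$$\alpha=\widehat\omega-\omega=(J'J)^{-1}J'H,\qquad \widehat\Omega=(J'J)^{-1}H'\wedge(I-\Pi)H,$$

$$\Omega_t=(1-t)\Omega+t\widehat\Omega-t(1-t)\,\alpha\wedge\alpha .$$

Thus $Q(\alpha,\Omega_t,\dots,\Omega_t)$ is an odd function of $H(s)$. It is bounded by a constant times $(1+\|H\|/\varsigma)^D$, which is integrable uniformly in $s$. Its mean is therefore zero. ∎

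### A.3 Proof of Theorem 2: analyticity

From now on $F$ satisfies the hypothesis of Theorem 2.

Given metrics $g_1,\dots,g_q$, choose $f_i:S\to\mathbb R^{N_i}$ with $\|f_i\|=1$ and $\Lambda[f_i]=g_i$, and let $f=(f_1,\dots,f_q)$. For positive $t_i$ summing to 1, the field $\sum\sqrt{t_i}\,\xi_i'f_i$ has metric $\sum t_ig_i$. For $\nu\in\mathcal N$, unbiasedness gives

$$F\Big(\sum t_ig_i\Big)=\int F(\Lambda[Af])\prod_i(2\pi t_i)^{-\nu N_i/2}e^{-\|A_i\|^2/2t_i}\,dA,$$

where $A=(A_1,\dots,A_q)$ and $A_i$ is $\nu\times N_i$. Since $\Lambda[Af]$ is unchanged by scaling $A$, this Laplace transform converges absolutely for all positive $t_i$, and so is analytic. Taking the $g_i$ to be $g\pm\delta h_j$ shows that $F$ is real analytic on every finite dimensional affine slice of $\mathcal M$.

Each $F_g^{(k)}$ is therefore a symmetric $k$-linear form on the Fréchet space of smooth symmetric 2-tensors. It is Borel, being a limit of difference quotients. By Banach's theorem it is separately continuous, and hence jointly continuous.

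Put $P_k(h)=F_g^{(k)}(h,\dots,h)/k!$. The closed sets $\{h:|P_k(h)|\le c^k\text{ for all }k\ge1\}$, $c=1,2,\dots$, cover the space. By Baire's theorem one of them contains a set $h_0+\{\|h\|\le\delta\}$, for some $C^q$ norm. Now $F^{(k)}_g(h_1,\dots,h_k)$ is the mixed difference of $P_k$ at $h_0$ with steps $h_1,\dots,h_k$. Taking steps of norm $\delta/k$ gives

$$|F_g^{(k)}(h_1,\dots,h_k)|\le k!\,(2ec/\delta)^k\prod_i\|h_i\| .$$

So the Taylor series converges on a $C^q$ ball about $g$, and it equals $F$ there by analyticity along lines. In particular $F$ is smooth along every smooth finite dimensional family of metrics.

For regular $f:S\to\mathbb R^N$ put $b_f(\Sigma)=F(\Lambda[Kf])$, where $K$ is any matrix with $K'K=\Sigma$. For the field $\xi'f/\|f\|$, the estimator $F(\widehat\Lambda_\nu)$ has the law of $b_f(V_\nu)$. Letting $\nu\to\infty$ through $\mathcal N$ in Lemma 2 gives

$$\mathcal B_jb_f(I)=0\qquad\text{for all }j\ge1\text{ and all regular }f. \tag{7}$$

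### A.4 Proof of Theorem 2: locality

For functions $\phi,\psi$ on $S$ put

$$[\phi,\psi]=\big(\phi\psi,\ \tfrac12d(\phi\psi),\ d\phi\odot d\psi\big).$$

Then $\Lambda[Kf]=G\big(\sum\Sigma_{ij}[f_i,f_j]\big)$, where $G$ is the pointwise map $G(v,w,h)=h/v-w\otimes w/v^2$. The derivative of $G$ at $(1,0,g)$ sends $[\phi,\psi]$ to

$$\gamma_g(\phi,\psi)=d\phi\odot d\psi-\phi\psi\,g .$$

Let $\Phi$ be the second derivative of $F\circ G$ at $(1,0,g)$. If $\|f\|=1$ and $\Lambda[f]=g$, then (7) with $j=1$ reads

$$\sum_{i,j}\Phi([f_i,f_j],[f_i,f_j])=0. \tag{8}$$

Take small functions $\phi,\psi$ with disjoint supports, and put $\rho=(1-\phi^2-\psi^2)^{1/2}$. Choose a unit map $e$ with

$$\Lambda[e]=(g-d\rho^2-d\phi^2-d\psi^2)/\rho^2 .$$

Since $[\phi,\psi]=0$, the three maps $(\rho e,\phi+\psi)$, $(\rho e,\phi-\psi)$ and $(\rho e,\phi,\psi)$ all have unit norm and metric $g$. Average (8) over the first two and subtract (8) for the third. All that remains is $2\Phi([\phi,\phi],[\psi,\psi])=0$. As $G$ acts pointwise and the supports are disjoint, this says

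$$F_g^{(2)}(\gamma_g(\phi,\phi),\gamma_g(\psi,\psi))=0 .$$

By homogeneity $\phi$ and $\psi$ need not be small.

For a function $a$ supported in a chart,

$$2a\,dx_i\odot dx_j=\gamma_g(ax_i,x_j)+\gamma_g(ax_j,x_i)-\gamma_g(a,x_ix_j)-\gamma_g(ax_ix_j,1),$$

where the second arguments may be cut off outside any neighbourhood of the support of $a$. By polarisation and a partition of unity, $F_g^{(2)}(h_1,h_2)=0$ whenever $h_1$ and $h_2$ have disjoint supports.

This holds for every $g$. Differentiating in $g$, we find that $F^{(k)}_g(h_1,\dots,h_k)=0$ whenever two of the $h_i$ have disjoint supports. Integrating along segments in $\mathcal M$, we find that $F^{(k)}_g(h_1,\dots,h_k)$ depends only on $g$ near the support of $h_1$.

### A.5 Proof of Theorem 2: the leading term

Identify a small coordinate ball $U\subset S$ with a ball about $0$ in $\mathbb R^D$. Using cut-off functions, choose a regular map $f_0=(y,z)$ with $y=(1,x)$ and $z=0$ on $U$. Then $g_0=\Lambda[f_0]$ has constant curvature 1 on $U$, and $g_0(0)=I$.

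Suppose first that every $F_{g_0}^{(k)}$, $k\ge1$, vanishes on tensors with compact support in $U$. Given $g$ and such a tensor $h$, choose a metric $\tilde g$ equal to $g$ near the support of $h$ and to $g_0$ outside a compact subset of $U$. The analytic function $t\mapsto F^{(1)}_{g_0+t(\tilde g-g_0)}(h)$ has zero Taylor series, so $F_g^{(1)}(h)=F^{(1)}_{\tilde g}(h)=0$. Isotopies carry $U$ over any point of $S$, so $F$ is constant.

Otherwise let $k\ge 1$ be least such that $F^{(k)}_{g_0}$ is non-zero on tensors with compact support in $U$, and call this restriction $T$. It has two symmetries.

First, $T$ is invariant under local isometries of $g_0|_U$ near the identity. Indeed, on compact sets these extend to diffeomorphisms isotopic to the identity, and $F$ is invariant and local.

Second, let $\pounds_X$ be the Lie derivative along a vector field $X$ with compact support in $U$. Differentiating $F^{(1)}_g(\pounds_Xg)=0$ a further $k-1$ times at $g_0$, and using the minimality of $k$, gives

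$$T(\pounds_Xg_0,h_2,\dots,h_k)=0. \tag{9}$$

By A.3 and A.4, the kernel of $T$ is a distribution of finite order supported on the diagonal of $U^k$. Hence (Hörmander 1990, Theorems 2.3.5 and 5.2.1) it has a unique finite expansion

$$T(h_1,\dots,h_k)=\sum_\alpha\int c_\alpha\big(\partial^{\alpha_1}h_1,\dots,\partial^{\alpha_{k-1}}h_{k-1},h_k\big)\,dx$$

with distributional coefficients $c=(c_\alpha)$. Invariance under a Killing field $X$ gives a linear system $Xc=M_Xc$ with $M_X$ smooth. Killing fields span every tangent space, so $c$ is smooth.

Let $m$ be the largest total order $|\alpha|$ that occurs. The coefficients of order $m$ form an invariant tensor field, so they do not all vanish at $0$. Freezing them there gives a non-zero symmetric form on $\mathbb R^D$,

$$T_0(h_1,\dots,h_k)=\lim_{\lambda\to0}\lambda^{m-D}\,T\big(h_1(\cdot/\lambda),\dots,h_k(\cdot/\lambda)\big).$$

It is invariant under translations and $SO(D)$, and satisfies (9) for the Euclidean metric.

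If $S$ is non-orientable, a reflection of a small ball extends to a diffeomorphism isotopic to the identity. Then $T_0$ is $O(D)$-invariant, and invariance under $-I$ makes $m$ even.

Let $\widehat T_0(\xi_1,\dots,\xi_k;h_1,\dots,h_k)$ be the symbol of $T_0$, obtained by replacing $\partial$ acting on $h_i$ by $\xi_i$, where $\sum\xi_i=0$. For $p_1,\dots,p_{2k}\in\mathbb R^D$ with $\sum p_i=0$, put

$$\theta(p)=\widehat T_0(p_1+p_2,\dots,p_{2k-1}+p_{2k};\ p_1\odot p_2,\dots,p_{2k-1}\odot p_{2k}).$$

This is the symbol of $T_0(d\phi_1\odot d\phi_2,\dots,d\phi_{2k-1}\odot d\phi_{2k})$. It is an $SO(D)$-invariant polynomial, homogeneous of degree $m+2k$. It is unchanged by swaps within the pairs $(p_{2i-1},p_{2i})$ and by permutations of the pairs.

By (9), $p_1\odot p_2$ may be replaced by $-p_1\otimes p_1$ or by $-p_2\otimes p_2$, and likewise for the other pairs. This has two consequences. First, $\theta$ determines $T_0$, so $\theta\ne0$. Second, $\theta$ vanishes to second order on each subspace $\{p_i=0\}$. Eliminating $p_{2k}$, every monomial of $\theta$ has degree at least two in each of $p_1,\dots,p_{2k-1}$. Hence

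$$m\ge2k-2. \tag{10}$$

### A.6 Proof of Theorem 2: bounding the order

We now show that

$$m\le\min(D,\,2k-1). \tag{11}$$

For $\phi\in C_c^\infty(\mathbb R^D,\mathbb R^k)$ put

$$\Theta(\phi)=T_0(h,\dots,h),\qquad h=\sum_{i=1}^kd\phi_i\otimes d\phi_i .$$

Polarising $\Theta$ recovers $\theta$, so $\Theta\ne0$.

**Step 1: a perturbation of the cap.** Let $\phi$ be supported in a fixed closed ball in $U$, and let $f_\epsilon=(y,\epsilon\phi,z)$. Write $\Sigma=K'K$, with $K$ upper triangular with positive diagonal. Write the leading block of $K$, of size $1+D+k$, as

$$\begin{pmatrix}A&B\\0&C\end{pmatrix},\qquad A=\begin{pmatrix}r&a'\\0&L\end{pmatrix},$$

where $L$ is $D\times D$ and $C$ is $k\times k$. On $U$ we have $Kf_\epsilon=(Ay+\epsilon B\phi,\ \epsilon C\phi,\ 0)$.

Let $g_\Sigma=\Lambda[Kf_\epsilon]|_{\epsilon=0}$. For $\Sigma$ near $I$ it equals $\tau^*g_0$ near the closed ball, where $\tau(x)=Lx/(r+a'x)$ is close to the identity. By invariance and locality, the derivatives of $F$ at $g_\Sigma$ of orders $1,\dots,k-1$ vanish on tensors supported in that ball, and the $k$-th is $T(\tau_*\,\cdot,\dots,\tau_*\,\cdot)$.

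The term $B\phi$ only reparametrises $S$. Indeed

$$y+\epsilon A^{-1}B\phi=\rho_\epsilon\cdot y\circ\tau_\epsilon,$$

where $\rho_\epsilon=1+O(\epsilon)$, and $\tau_\epsilon=\mathrm{id}+O(\epsilon)$ is a diffeomorphism equal to the identity off the support of $\phi$. So up to an isotopy, $\Lambda[Kf_\epsilon]$ equals $g_\Sigma+\epsilon^2h_\Sigma+O(\epsilon^3)$. The whole perturbation is supported in the ball, and

$$h_\Sigma=\sum_i\gamma_{g_\Sigma}(\tilde\phi_i,\tilde\phi_i),\qquad\tilde\phi=C\phi/\|Ay\|.$$

The coefficient of $\epsilon^{2k}$ in $b_{f_\epsilon}(\Sigma)$ is therefore $T(\tau_*h_\Sigma,\dots,\tau_*h_\Sigma)/k!$. Since $b_{f_\epsilon}(\Sigma)$ is smooth in $(\epsilon,\Sigma)$, this coefficient also satisfies (7).

**Step 2: shrinking the perturbation.** For arbitrary compactly supported $\phi$, apply Step 1 to $\phi(\cdot/\lambda)$ and multiply the coefficient by $k!\,\lambda^{m+2k-D}$. After the substitution $x\to\lambda x$, the result is smooth in $(\lambda,\Sigma)$ up to $\lambda=0$. Since $\|Ay(0)\|=r$ and $\dot\tau(0)=L/r$, its limit is

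$$b(\Sigma)=\Theta\big(r^{-1}C\phi\circ rL^{-1}\big)=r^{m-D}\,\Theta(C\phi\circ L^{-1}).$$

Hence $\mathcal B_jb(I)=0$ for all $j\ge1$. The function $b$ is defined for all positive definite $\Sigma$, and $b(V_\nu)$ is integrable for large $\nu$. By Lemma 2,

$$\mathbb E\,b(V_\nu)=\Theta(\phi)+O(\nu^{-j})\qquad\text{for every }j. \tag{12}$$

**Step 3: the exact mean.** Let $\mathcal P$ be the finite dimensional space of functionals of $\phi$ given by integrating a constant coefficient polynomial of degree $2k$ in the derivatives of $\phi$, with $m+2k$ derivatives in each term. Evaluations at the various $\phi$ span $\mathcal P^*$. On this space, $\phi\mapsto C\phi\circ L^{-1}$ defines a representation of the pairs $(L,C)$ with positive determinants.

Its irreducible components have highest weights

$$(1-\mu_D,\dots,1-\mu_1)\quad\text{and}\quad(\kappa_1,\dots,\kappa_k),$$

where $\mu$ is a partition of $m+2k$ and $\kappa$ is a partition of $2k$. The 1's come from the Jacobian $\det L$. The symbols of elements of $\mathcal P$ are polynomials in $2k-1$ independent vectors, so by Cauchy's formula

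$$\mu_j=0\qquad\text{for }j\ge2k. \tag{13}$$

Decompose $\Theta=\sum\Theta_{\mu\kappa}$ into isotypic parts. Each part is invariant under $SO(D)\times SO(k)$. The function $b$ is unchanged by scaling $\Sigma$. For $\Sigma=\nu V_\nu$ the blocks $r,L,C$ are independent, with $r\sim\chi_\nu$, $L_{ii}\sim\chi_{\nu-i}$ and $C_{jj}\sim\chi_{\nu-D-j}$. Lemma 1 gives $\mathbb E\,b(V_\nu)=\sum e_{\mu\kappa}(\nu)\Theta_{\mu\kappa}(\phi)$, where

$$e_{\mu\kappa}(\nu)=\mathbb E\chi_\nu^{m-D}\prod_{i=1}^D\mathbb E\chi_{\nu-i}^{1-\mu_{D+1-i}}\prod_{j=1}^k\mathbb E\chi_{\nu-D-j}^{\kappa_j}
=\frac{\prod_{a\in\mathcal A}\Gamma\big((\nu-D+a)/2\big)}{\prod_{a=-k}^{D}\Gamma\big((\nu-D+a)/2\big)}.$$

Here $\mathcal A$ is the list

$$m;\qquad j-\mu_j\ \ (1\le j\le D);\qquad\kappa_j-j\ \ (1\le j\le k),$$

which has the same length and the same sum as $-k,\dots,D$.

**Step 4: cancellation.** The non-zero $\Theta_{\mu\kappa}$ are linearly independent, and there is at least one. For such a component, (12) gives $\log e_{\mu\kappa}(\nu)=O(\nu^{-j})$ for every $j$.

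In Stirling's series for $\log\Gamma(w+a/2)$, the coefficient of $w^{-j}$ is a non-zero multiple of the Bernoulli polynomial $B_{j+1}(a/2)$, which has degree $j+1$. So $\mathcal A$ has the same power sums as $-k,\dots,D$, and is a permutation of that list. In particular $m\le D$. By (13) the values $2k,\dots,D$ are already taken by the entries $j-\mu_j$, so $m\le2k-1$. This proves (11).

### A.7 Proof of Theorem 2: the possible symbols

By (10) and (11) there are two cases.

**Case $m=2k-2$.** Here $\theta$ has degree exactly two in each of $p_1,\dots,p_{2k-1}$, and vanishes to second order where their sum is zero. By homogeneity in each vector, it vanishes to second order wherever $\sum t_ip_i=0$ with all $t_i\neq0$. By continuity it does so on all linearly dependent tuples. Since $\theta\ne0$, we must have $2k-1\le D$.

As a quadratic form in $p_i$, $\theta$ has zero gradient on the span of the other vectors. So it is unchanged by adding to $p_i$ a multiple of $p_j$, $j\ne i$. Gram-Schmidt orthogonalisation and rotation invariance now give

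$$\theta=c\,\det(p_i'p_j)_{i,j\le2k-1}.$$

The possible $\theta$ thus lie in a space of dimension one.

**Case $m=2k-1$.** Since $m$ is odd, $S$ is orientable. The degree of $\theta$ is odd. By the first fundamental theorem for $SO(D)$ (Weyl 1939), $\theta$ is a sum of determinants of $D$ of the vectors $p_1,\dots,p_{2k-1}$, multiplied by polynomials in their inner products. Hence $D\le2k-1=m\le D$, and

$$\theta=\Delta\,\tilde\theta,\qquad\Delta=\det(p_1,\dots,p_{2k-1}),$$

with $\tilde\theta$ an $O(D)$-invariant polynomial of degree $2k$.

On $\sum p_i=0$, a permutation of all $2k$ vectors multiplies $\Delta$ by its sign. So $\tilde\theta$ is odd under swaps within pairs and even under permutations of the pairs. Also $\Delta$ vanishes only to first order on $\{p_i=0\}$, so $\tilde\theta$ vanishes there.

We use Proposition 3.4 of Conca and Herzog (2003). Let $W_1,\dots,W_q$ be spaces of linear forms that together span all linear forms, and suppose every sum of some of them has the largest dimension possible. Then the product and the intersection of the ideals they generate agree in degrees at least $q$.

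Take $W_i$ to be spanned by the coordinates of $p_i$ on $\sum p_i=0$. Any $2k-1$ of these spaces are independent and span, so the proposition applies with $q=2k$. It shows that $\tilde\theta$ is the restriction of a multilinear form in $p_1,\dots,p_{2k}$. By averaging, this form may be given the same symmetries as $\tilde\theta$. Therefore

$$\tilde\theta=Q(p_1\wedge p_2,\dots,p_{2k-1}\wedge p_{2k}),$$

where $Q$ is an $O(D)$-invariant polynomial of degree $k$ on skew matrices. Such polynomials are generated by the traces of even powers. So $k$ is even, $D\equiv3\pmod4$, and $Q$ is a Pontryagin polynomial.

### A.8 Proof of Theorem 2: counting dimensions

Let $\mathcal U$ be the vector space of invariants that satisfy the hypothesis for the given $\mathcal N$. To each non-constant $F\in\mathcal U$ we have attached a pair $(k,m)$, from a finite list, and a symbol $\theta$. Order the pairs by increasing $k$ and then by decreasing $m$.

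The $F$ whose pair is at or after a given one form, with the constants, a subspace. On this subspace the symbol at the given pair is a linear function of $F$, and its kernel is the next subspace. By A.7,

$$\dim\mathcal U\le1+\lfloor(D+1)/2\rfloor+n_S .$$

Here $n_S$ is the dimension of the space of Pontryagin polynomials if $S$ is orientable and $D\equiv3\pmod4$, and is zero otherwise. This bound is the number of parameters in (6), and all the terms of (6) lie in $\mathcal U$ by Theorem 1. It remains to show that they are linearly independent.

Suppose the right side of (6) vanishes identically. Replacing $g$ by $t^2g$ multiplies $\mathcal L_d$ by $t^d$ and leaves $\mathcal C_Q$ fixed. So each $c_d\mathcal L_d$ vanishes, and $\mathcal C_Q$ is constant. There are metrics on $S$ that contain a round cylinder $\mathbb S^{D-1}\times[0,t]$ and are otherwise independent of $t$. For these, each $\mathcal L_d$ in (6) increases strictly with $t$. Hence $c_d=0$ for $d\ge1$.

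To see that $Q=0$, take $g$ Euclidean on $U$ and put $g_t=(I+th)^2$, with $h$ compactly supported in $U$. In the coframe $(I+th)dx$ the connection form is $t\omega+O(t^2)$, where $\omega_{ij}=\sum_q(\partial_jh_{iq}-\partial_ih_{jq})dx_q$. With $k=(D+1)/2$,

$$\mathcal C_Q(g_t)-\mathcal C_Q(g)=t^k\int Q(\omega,d\omega,\dots,d\omega)+O(t^{k+1}).$$

The corresponding $k$-linear form is symmetric, by Stokes' theorem, and must vanish. Its symbol at $h_i=v_i\otimes v_i$, with $\sum\xi_i=0$, is a non-zero constant times

$$Q(\xi_1\wedge v_1,\dots,\xi_k\wedge v_k)\,\det(v_1,\xi_2,v_2,\dots,\xi_k,v_k).$$

The determinant is a non-zero polynomial, so the first factor vanishes identically.

Put $k=2l$, and let $E_1,\dots,E_l$ generate rotations in $l$ orthogonal planes. Take $(\xi_{2i},v_{2i})=-(\xi_{2i-1},v_{2i-1})$, and choose each of the resulting $l$ bivectors from among the $E_j$. This shows that every coefficient of $Q(\sum x_jE_j)$, a polynomial in the $x_j^2$, is zero. On these matrices $\operatorname{tr}X^2,\dots,\operatorname{tr}X^{2l}$ are non-zero multiples of the first $l$ power sums of the $x_j^2$, which are algebraically independent. So $Q=0$, and then $c_0=0$. This proves Theorem 2. ∎

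*Proof of Corollary 2.* Place $U$ in the interior of $S$. Sections A.3 to A.7 apply with one change. The conclusion "$F$ is constant" in A.5 becomes "$F^{(1)}$ vanishes on tensors supported in the interior", which means that $F$ depends only on the metric near $\partial S$.

When the extra assumption is in force, the orientation-reversing diffeomorphism can be isotoped to a reflection near $0$. Then $m$ is even, so the second case of A.7 never occurs. Modulo functions of the metric near $\partial S$, the invariants satisfying the hypotheses (for the given $\mathcal N$ and diffeomorphism) therefore form a space of dimension at most $\lfloor(D+1)/2\rfloor$.

The $\mathcal K_j$ with $2j<D$ belong to this space, because the calculation in A.2 is pointwise. Modulo boundary terms they have the same span as the $\mathcal L_{D-2j}$. These are independent: on an interior cylinder of radius $\rho$, $\mathcal L_d$ gains a positive multiple of $\rho^{d-1}$ per unit length. So they span the space. ∎

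## References

Adler, R. J. and Taylor, J. E. (2007), *Random Fields and Geometry*. New York: Springer.

Anderson, I. M. (1984), "Natural variational principles on Riemannian manifolds," *Annals of Mathematics*, 120, 329–370.

arXiv:2612.48221, "Third-order symmetric divergence-free two-tensors of pseudo-Riemannian metrics." Preprint.

Atiyah, M. F., Patodi, V. K., and Singer, I. M. (1975), "Spectral asymmetry and Riemannian geometry. I," *Mathematical Proceedings of the Cambridge Philosophical Society*, 77, 43–69.

Bernig, A., Faifman, D., and Solanes, G. (2021), "Uniqueness of curvature measures in pseudo-Riemannian geometry," *Journal of Geometric Analysis*, 31. arXiv:2009.02230.

Bochnak, J. and Siciak, J. (1971), "Analytic functions in topological vector spaces," *Studia Mathematica*, 39, 77–112.

Chern, S.-S. and Simons, J. (1974), "Characteristic forms and geometric invariants," *Annals of Mathematics*, 99, 48–69.

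Conca, A. and Herzog, J. (2003), "Castelnuovo-Mumford regularity of products of ideals," *Collectanea Mathematica*, 54, 137–152.

Constantine, A. G. (1963), "Some non-central distribution problems in multivariate analysis," *Annals of Mathematical Statistics*, 34, 1270–1285.

Fu, J. H. G. and Wannerer, T. (2019), "Riemannian curvature measures," *Geometric and Functional Analysis*, 29, 343–381.

Furstenberg, H. (1963), "A Poisson formula for semi-simple Lie groups," *Annals of Mathematics*, 77, 335–386.

Gilkey, P. B. (1973), "Curvature and the eigenvalues of the Laplacian for elliptic complexes," *Advances in Mathematics*, 10, 344–382.

Hadwiger, H. (1957), *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*. Berlin: Springer.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer, second edition.

Kiebel, S. J., Poline, J. B., Friston, K. J., Holmes, A. P., and Worsley, K. J. (1999), "Robust smoothness estimation in statistical parametric maps using standardized residuals from the general linear model," *NeuroImage*, 10, 756–766.

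Krishnan, S. R., Taylor, J. E., and Adler, R. J. (2017), "The intrinsic geometry of some random manifolds," *Electronic Communications in Probability*, 22. arXiv:1512.05622.

Lovelock, D. (1971), "The Einstein tensor and its generalizations," *Journal of Mathematical Physics*, 12, 498–501.

Nash, J. (1956), "The imbedding problem for Riemannian manifolds," *Annals of Mathematics*, 63, 20–63.

Nicolaescu, L. I. (2016), "A stochastic Gauss-Bonnet-Chern formula," *Probability Theory and Related Fields*, 165, 235–265.

Taylor, J. E. and Worsley, K. J. (2007), "Detecting sparse signals in random fields, with an application to brain mapping," *Journal of the American Statistical Association*, 102, 913–928.

Weyl, H. (1939), *The Classical Groups*. Princeton: Princeton University Press.

Worsley, K. J., Andermann, M., Koulis, T., MacDonald, D., and Evans, A. C. (1999), "Detecting changes in nonisotropic images," *Human Brain Mapping*, 8, 98–101.
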